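\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\tr}{tr}

\title{A Sharp Bernstein--von Mises Threshold for Self-Calibrated\\ Raw-Score Martingale Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the hybrid raw-score martingale posterior sampler of Xu, Chen and Jiang, which runs $B$ predictive paths for $M$ steps and corrects them with an information matrix estimated from the same paths. Their Bernstein--von Mises theorem excludes this reuse of the paths, and it requires a fixed dimension $p$ and $M=o(n)$. We prove a non-asymptotic Hellinger bound for the joint law of any $k$ returned draws, valid at every depth $M$. The error caused by calibration is of order $(\sqrt k\,p^{3/2}+kp)/(BM)$, and we prove a matching lower bound in total variation. In particular, when $p\ge2$ and $p^2=o(n)$, one draw satisfies the Bernstein--von Mises theorem in total variation if and only if $BM/p^{3/2}\to\infty$. In fixed dimension the rate is $(BM)^{-1}+n^{-1/2}$. For von Mises--Fisher models all constants are universal, so the results hold uniformly in the concentration parameter.
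\end{abstract}

\section{Introduction}

Headings, axes and other observations on the unit sphere $S^{p-1}$ are commonly described by the von Mises--Fisher (vMF) family. Its density is proportional to $\exp(c^\top x)$, where the natural parameter $c=\kappa\mu\in\R^p$ combines a concentration $\kappa$ and a mean direction $\mu$. The model is easy to simulate and has a simple score, which makes it well suited to predictive resampling.

The martingale posterior of \citet{fhw} describes uncertainty by imputing future observations and updating an estimate along the imputed sequence. For parametric models, \citet{fy} precondition the score updates by the inverse Fisher information, replace the unsimulated part of the path by a Gaussian tail, and prove a Bernstein--von Mises theorem. \citet{cw} study martingales driven by score functions, and \citet{wff} obtain weak Gaussian limits for functionals under general predictive rules.

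\citet{xcj} remove the preconditioner from the path and apply one linear correction $\widehat I^{-1}$ at the end. Their Theorem~3 is the closest result to ours. It shows that in fixed dimension, at depth $M=o(n)$, the corrected draw is asymptotically normal, with error
\begin{equation}\label{eq:old}
O_p\bigl(\Delta_{I,n}+\sqrt{M/n}+n^{-1/2}\bigr)
\end{equation}
for smooth test functions. Here $\Delta_{I,n}$ is the error of $\widehat I$, which is of order $(BM)^{-1/2}$ when $B$ paths are pooled and sampling noise dominates.

Two issues remain. First, that theorem requires $\widehat I$ to be a function of the data or of an independent ensemble. Both options in the authors' algorithm, pathwise and pooled, compute $\widehat I$ from the output paths themselves, and they point out that the resulting dependence falls outside their theorem. We call these options \emph{self-calibrated}. Second, \eqref{eq:old} does not say how much simulation is necessary, or how the answer depends on the dimension and on the number of draws that share one matrix.

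We settle both issues when $p^2=o(n)$ and the number of draws is not too large. Let $k\le B$ draws be considered jointly, and put
\begin{equation}\label{eq:rates}
\varepsilon=\frac{\sqrt k\,p^{3/2}+kp}{BM},\qquad
\eta=\frac{(\sqrt k+k\tau)\,p}{\sqrt n},\qquad \tau=\min(M/n,1).
\end{equation}
Theorem~\ref{thm:upper} bounds the Hellinger distance between these draws and $k$ independent Gaussian vectors by $C(\varepsilon+\eta)$, up to a localization term. Theorem~\ref{thm:lower} shows that the term $\varepsilon$ is attained in every regular model with $p\ge2$. Hence, when $\eta\to0$, the condition $\varepsilon\to0$ is necessary and sufficient. Theorem~\ref{thm:ext} returns to the setting of \eqref{eq:old}, where it removes both the term $\sqrt{M/n}$ and the restriction on $M$, and replaces smooth test functions by total variation.

Several of our ideas have precedents. Averaging over a random covariance matrix cancels its first-order effect; \citet{favaro}, \citet{trevisan} and \citet{cp} use this for wide neural networks. The total variation bound of \citet{cp} concerns centered conditionally Gaussian vectors and has constants that depend on the dimension. In our problem the conditional mean is a self-normalized martingale, which carries all the variance when $M=\infty$. With independent Gaussian scores, equal weights and no path displacement, the output would have a matrix $t$ law, whose normal approximation is studied by \citet{lzm}. A threshold of the form $kp=o(N)$ also governs $k\times p$ blocks of Haar orthogonal matrices of order $N$ \citep{jm,stewart}. Our proof uses a Lindeberg interpolation in which the remaining variance supplies the smoothing, as in \citet{bolthausen}. Each step is bounded by the second-moment method for mixtures \citep{is}. What is new here is that the calibration matrix is interpolated together with the paths, and that the steps are estimated with the sharp dependence on $p$ and $k$ in the calibration term.

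Section~\ref{sec:method} defines the sampler. Section~\ref{sec:theory} states the results and specializes them to the vMF model, and Section~\ref{sec:conclusion} discusses their limits. Complete proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{The Self-Calibrated Hybrid Sampler}

Consider a model $\{p(x\mid\theta):\theta\in\Theta\subseteq\R^p\}$ with score $s(x,\theta)$ and information $I(\theta)=\E_\theta\{s(X,\theta)s(X,\theta)^\top\}$. Let $\theta_{n,0}$ be the maximum likelihood estimator (MLE) from $X_{1:n}$, and set
\[
\gamma_m=(n+m)^{-1},\qquad w_M=\sum_{m=1}^M\gamma_m^2,\qquad r_M=\sum_{m>M}\gamma_m^2 .
\]
The sampler Hybrid MPS-R of \citet{xcj} starts $B$ independent paths at $\theta_{n,0}$ and iterates
\[
\widetilde X^{(b)}_m\sim p(\cdot\mid\theta^{(b)}_{m-1}),\qquad
s^{(b)}_m=s(\widetilde X^{(b)}_m,\theta^{(b)}_{m-1}),\qquad
\theta^{(b)}_m=\theta^{(b)}_{m-1}+\gamma_ms^{(b)}_m .
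\]
After $M$ steps it computes
\begin{equation}\label{eq:sampler}
\widehat I=\frac1{Bw_M}\sum_{b=1}^B\sum_{m=1}^M\gamma_m^2s_m^{(b)}s_m^{(b)\top},\qquad
\theta_\out^{(b)}=\theta_{n,0}+\widehat I^{-1}\bigl(\theta^{(b)}_M-\theta_{n,0}+Z^{(b)}\bigr).
\end{equation}
Given the paths, the tails $Z^{(b)}$ are independent $\N_p(0,r_M\widehat I)$ vectors. If $\widehat I$ is singular, we return $\theta_{n,0}$. Formula \eqref{eq:sampler} is pooled calibration, and each draw under pathwise calibration is the case $B=1$. We allow $M=\infty$, where the tail vanishes.

\subsection{The Joint Output Law}

Write $H=I(\theta_{n,0})$. For $1\le k\le B$ define
\[
\Pi_k=\mathcal L\Bigl[\bigl\{\sqrt n\,H^{1/2}(\theta_\out^{(j)}-\theta_{n,0})\bigr\}_{j\le k}\Bigm|X_{1:n}\Bigr],
\]
and let $\Phi$ be the standard Gaussian law of the same dimension. The case $k=1$ is the usual Bernstein--von Mises question. The case $k=B$ asks whether the whole output can be treated as an independent Gaussian sample. We use the total variation distance $\dTV$ and the Hellinger distance $\dH(P,Q)=\{\int(\sqrt{dP}-\sqrt{dQ})^2\}^{1/2}$, which satisfy $\dH^2/2\le\dTV\le\dH$. The Euclidean norm is $|\cdot|$. The operator, Frobenius and nuclear norms are $\|\cdot\|_\op$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

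\section{Theoretical Guarantees for Self-Calibration}\label{sec:theory}

The three theorems below hold for a fixed data set, with probabilities referring to the simulation. The two corollaries add assumptions on how the data were generated.

\subsection{A Finite-Sample Bound at Every Horizon}

Let $\Sigma(\theta)=H^{-1/2}I(\theta)H^{-1/2}$.

\begin{assumption}[Standardized local regularity]\label{as:reg}
The matrix $H$ is positive definite. There are a Borel set $K\subseteq\Theta$ containing $\theta_{n,0}$ and a constant $\Lambda\ge1$ such that, for $\theta,\theta'\in K$ and $u\in\R^p$:
\begin{enumerate}[(i)]
\item $\E_\theta s(X,\theta)=0$;
\item $\{\E_\theta|u^\top H^{-1/2}s(X,\theta)|^{16}\}^{1/16}\le\Lambda|u|$;
\item $\|\Sigma(\theta)-\Sigma(\theta')\|_\op\le\Lambda|H^{-1/2}(\theta-\theta')|$;
\item $\Sigma(\theta)\succeq\Lambda^{-1}I_p$.
\end{enumerate}
\end{assumption}

This is implied by Assumption~2 of \citet{xcj}, which requires bounded scores. The score need not have a density. Let $\pi$ be the probability that $\theta_m^{(b)}\notin K$ for some $b\le B$ and $m<M$. If a path leaves $\Theta$, the output may be defined arbitrarily.

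\begin{theorem}[Joint Bernstein--von Mises bound]\label{thm:upper}
Under Assumption~\ref{as:reg} there is a constant $C$, depending only on $\Lambda$, such that for all $n,p\ge1$, $1\le k\le B$ and $1\le M\le\infty$,
\[
\dH(\Pi_k,\Phi)\le C\left\{\frac{\sqrt k\,p^{3/2}+kp}{BM}+\frac{(\sqrt k+k\tau)p}{\sqrt n}\right\}+\sqrt{2\pi}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:upper}. Reveal the $BM$ scores one at a time. At each stage, forecast the output by a Gaussian law that uses the revealed scores in both the paths and the calibration matrix. The first forecast is $\Phi$, and the last is the exact conditional law of the output. A score of calibration weight $\alpha$ changes the forecast at first order in $\alpha$, but this change nearly averages to zero. A Hermite expansion bounds the main remaining term by $C\alpha^2(\sqrt k\,p^{3/2}+kp)$. Summing over the scores gives $\varepsilon$. The terms involving the motion of the paths sum to $\eta$.
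\end{proof}

\subsection{A Matching Lower Bound}

\begin{theorem}[Necessity of the simulation budget]\label{thm:lower}
Suppose Assumption~\ref{as:reg} holds and $p\ge2$. There is a constant $C$, depending only on $\Lambda$, such that for all $n\ge1$, $1\le k\le B$ and $1\le M\le\infty$,
\[
\dTV(\Pi_k,\Phi)\ge\frac1C\min\left\{1,\frac{\sqrt k\,p^{3/2}+kp}{BM}\right\}-\frac{C\sqrt k\,p}{\sqrt n}-\pi .
\]
\end{theorem}

\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:lower}. Inverting a noisy matrix inflates the variance, by a relative amount of order at least $p/(BM)$. The squared norm of $kp$ Gaussian coordinates detects relative changes of order $(kp)^{-1/2}$, which gives the first term. For $k>p$, split the draws into two groups. Their sample covariance matrices are correlated through $\widehat I$, and their inner product detects the second term.
\end{proof}

The two terms of $\varepsilon$ therefore have different causes. The first measures overdispersion, and the second measures dependence between draws.

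\subsection{Bernstein--von Mises Calibration}

The same argument covers a matrix that is computed separately from the output path.

\begin{theorem}[External calibration]\label{thm:ext}
Suppose Assumption~\ref{as:reg} holds and $1\le M\le\infty$. Correct one path as in \eqref{eq:sampler}, with a matrix $\widehat I$ that is independent of this path given the data.
\begin{enumerate}[(a)]
\item Conditionally on the data and on a positive definite $\widehat I$, the Hellinger distance of the standardized draw from $\Phi$ is at most
\[
C\bigl\{\|H^{-1/2}\widehat IH^{-1/2}-I_p\|_F+p/\sqrt n\bigr\}+\sqrt{2\pi}.
\]
\item If $\widehat I$ is pooled from $B$ further paths of depth $M$, then conditionally on the data alone this distance is at most $C\{p^{3/2}/(BM)+p/\sqrt n\}+\sqrt{2\pi}$.
\end{enumerate}
Here $C$ depends only on $\Lambda$, and $\pi$ refers to the output path in (a) and to all $B+1$ paths in (b).
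\end{theorem}

The next corollary gives the direct comparison with \eqref{eq:old}. Both results are proved in Appendix~\ref{app:ext}.

\begin{corollary}[Fixed dimension]\label{cor:fixed}
Fix the model, and suppose $\theta_{n,0}-\theta^*=O_p(n^{-1/2})$. On a compact neighborhood of $\theta^*$, let the score be centered and bounded, and let $I(\cdot)$ be Lipschitz and positive definite. Let $M=M_n\in\{1,2,\dots,\infty\}$ be arbitrary and $\log B=o(n)$. Under self-calibration,
\[
\dTV\Bigl(\mathcal L\bigl[\sqrt n(\theta^{(1)}_\out-\theta_{n,0})\mid X_{1:n}\bigr],\ \N_p\{0,I(\theta^*)^{-1}\}\Bigr)=O_p\Bigl(\frac1{BM}+\frac1{\sqrt n}\Bigr).
\]
For $p\ge2$, this distance tends to zero in probability if and only if $BM\to\infty$. The same upper bound holds for an independent pooled ensemble. For a general external matrix $\widehat I$, the distance conditional on the data and $\widehat I$ is $O_p(\|\widehat I-H\|_\op+n^{-1/2})$.
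\end{corollary}

\paragraph{Specialization to the vMF model.}
The vMF information degenerates as $\kappa\to\infty$, and \citet{xcj} therefore restrict the concentration to a bounded range. Assumption~\ref{as:reg} involves only standardized scores, and we show that it needs no such restriction.

\begin{corollary}[Uniformity in concentration and dimension]\label{cor:vmf}
Consider the vMF model with $p\ge2$.
\begin{enumerate}[(a)]
\item For every initial value $c_{n,0}\in\R^p$, Assumption~\ref{as:reg} holds with a universal $\Lambda$ and with $\pi\le2Be^{-n/8}$.
\item Let the data be i.i.d.\ with parameter $c^*$. Let $c^*,p,k,B,M$ depend on $n$ in any way such that $\eta\to0$ and $\log B=o(n)$. Then
\[
\dTV\Bigl(\mathcal L\bigl[\{\sqrt n(c^{(j)}_\out-c_{n,0})\}_{j\le k}\mid X_{1:n}\bigr],\ \N_p\{0,I(c^*)^{-1}\}^{\otimes k}\Bigr)=O_p(\varepsilon+\eta),
\]
and this distance tends to zero in probability if and only if $\varepsilon\to0$.
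\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:vmf}.

\paragraph{Consequences for the choice of $M$ and $B$.}
When $p\ge2$ and $\eta+\pi\to0$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give the following conditions for a Gaussian limit in total variation.
\begin{center}
\begin{tabular}{lll}
\toprule
Calibration & Object & Necessary and sufficient condition\\
\midrule
Pathwise & One draw & $M\gg p^{3/2}$\\
Pooled & One draw & $BM\gg p^{3/2}$\\
Pooled & All $B$ draws & $M\gg p+p^{3/2}/\sqrt B$\\
\bottomrule
\end{tabular}
\end{center}
In fixed dimension, $\sqrt n$ simulated scores give one draw an accuracy of order $n^{-1/2}$, whereas \eqref{eq:old} asks for order $n$. In growing dimension, Theorem~\ref{thm:ext}(a) would ask for $BM\gg p^2$, because the sampling error of the standardized matrix has Frobenius norm of order $p/\sqrt{BM}$. Averaging over the matrix lowers this requirement to $BM\gg p^{3/2}$. The last row shows the limit of pooling: at fixed depth, more paths improve each draw but do not make the whole output an independent Gaussian sample.

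\section{Concluding Remarks}\label{sec:conclusion}

The output paths of a raw-score martingale posterior can be reused for calibration at any depth, and the cost is $(\sqrt k\,p^{3/2}+kp)/(BM)$ up to constants. Our claim of sharpness concerns this term. We do not claim that $\eta$ is optimal, and the results leave open the range where $p^2$ is comparable to $n$ or larger. They describe the law of the sampler given the data. Frequentist coverage in growing dimension would also need a normal approximation for the MLE, and a misspecified model would need a different correction.

\appendix
\section{Appendix}

\subsection{Auxiliary Results}

The constant $C$ and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\Lambda$. For a random vector or matrix, $\|\cdot\|_r$ is the $L^r$ norm of its Euclidean or Frobenius norm. We use that $\dH^2$ is jointly convex and weakly lower semicontinuous. We also use Burkholder's inequality for martingale differences $d_l$ in a Hilbert space, in the form
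\begin{equation}\label{eq:burk}
\Bigl\|\max_i\Bigl|\sum_{l\le i}d_l\Bigr|\Bigr\|_4\lesssim\Bigl(\sum_l\|d_l\|_4^2\Bigr)^{1/2}.
\end{equation}

\begin{lemma}[Gaussian mixtures]\label{lem:mix}
Let $\mu$ be a random vector and $\Delta$ a random symmetric matrix, with $|\mu|\le1/4$ and $\|\Delta\|_F\le1/4$. For an independent copy $(\mu',\Delta')$, put $x=\mu^\top\mu'$ and $y=\tr(\Delta\Delta')$. In every dimension,
\[
\dH\{\E\,\N(\mu,I+\Delta),\Phi\}\le|\E\mu|+\|\E(\Delta+\mu\mu^\top)\|_F+256\{\E(|x|^3+|xy|+y^2)\}^{1/2}.
\]
\end{lemma}

\begin{proof}
The density $L$ of the mixture with respect to $\Phi$ is in $L^2(\Phi)$, and $\dH\le\|L-1\|_{L^2(\Phi)}$. Its Hermite generating function is
\[
\int L(v)e^{z^\top v-|z|^2/2}\,\Phi(dv)=\E\exp(\mu^\top z+z^\top\Delta z/2)=\sum_{d\ge0}\langle T_d,z^{\otimes d}\rangle,
\]
where the tensors $T_d$ are symmetric. By Parseval's identity, $\|L-1\|_{L^2(\Phi)}^2=\sum_{d\ge1}d!\,|T_d|^2$. Here $T_1=\E\mu$ and $T_2=\E(\Delta+\mu\mu^\top)/2$. In general $T_d$ is the symmetrization of $\sum_{i+2j=d}\E(\mu^{\otimes i}\otimes\Delta^{\otimes j})/(i!\,j!\,2^j)$, and $|\E(\mu^{\otimes i}\otimes\Delta^{\otimes j})|^2=\E x^iy^j$. Since $(i+2j)!\le3^{i+2j}i!\,(j!)^2$,
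\[
\sum_{d\ge3}\sqrt{d!}\,|T_d|\le\sum_{i+2j\ge3}2^{i+j}(\E|x^iy^j|)^{1/2}.
\]
Each monomial here is divisible by $x^3$, $xy$ or $y^2$, and $|x|,|y|\le1/16$. Thus $|x^iy^j|\le16^{3-i-j}(|x|^3+|xy|+y^2)$. Summing the geometric series proves the claim.
\end{proof}

For deterministic $\Delta$, the lemma and the bound $\dH\le\sqrt2$ give the familiar estimate
\begin{equation}\label{eq:gauss}
\dH\{\N(0,I+\Delta),\Phi\}\lesssim\|\Delta\|_F .
\end{equation}

\begin{lemma}[Lower bounds from a test function]\label{lem:test}
Let $Y\sim P$, let $\mathcal G$ be an event, and suppose $\E F(Y)^4\one_{\mathcal G}+\int F^4d\Phi\lesssim1$. Then
\[
\Bigl|\E F(Y)\one_{\mathcal G}-\int F\,d\Phi\Bigr|^2\lesssim\{\dTV(P,\Phi)+\Prob(\mathcal G^c)\}\{\dH(P,\Phi)+\Prob(\mathcal G^c)^{1/2}\}.
\]
\end{lemma}

\begin{proof}
Let $f$ and $\phi$ be densities of $\Prob(Y\in\cdot\,,\mathcal G)$ and $\Phi$ with respect to a common measure. Two applications of Cauchy--Schwarz give
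\[
\Bigl(\int|F||f-\phi|\Bigr)^2\le\int|f-\phi|\cdot\Bigl\{2\int F^4(f+\phi)\Bigr\}^{1/2}\Bigl\{\int(\sqrt f-\sqrt\phi)^2\Bigr\}^{1/2}.
\]
It remains to note that $P-\Prob(Y\in\cdot\,,\mathcal G)$ is a positive measure of mass $\Prob(\mathcal G^c)$.
\end{proof}

\begin{lemma}[Score moments]\label{lem:mom}
Let $\xi\in\R^p$ satisfy $\|u^\top\xi\|_{16}\le\Lambda|u|$ for all $u$. Put $J=\xi\xi^\top-I_p$ and $\zeta=|\xi|^2+p$, and let primes denote an independent copy. For deterministic matrices $A_1,A_2$ of operator norm at most one,
\begin{gather*}
\|J\|_*\le\zeta,\qquad\|\zeta\|_8\lesssim p,\qquad\|Ju\|_8\lesssim\sqrt p\,|u|,\qquad\|\xi^\top A_1\xi'\|_{16}\lesssim\sqrt p,\\
\|\E JA_1J\|_\op+|\E JA_1\xi|+\|\tr(JA_1J'A_2)\|_2\lesssim p .
\end{gather*}
Moreover, $\|\E\xi F^\top\|_F\le\Lambda\|F\|_2$ for every random vector $F$.
\end{lemma}

\begin{proof}
Minkowski's inequality applied to $\sum_i\xi_i^2$ gives $\|\xi\|_{16}\le\Lambda\sqrt p$. The first line follows from this, from $|Ju|\le|\xi||\xi^\top u|+|u|$, and by conditioning on $\xi'$. For the second line use $|u^\top JA_1Jv|\le|Ju||Jv|$, $|u^\top JA_1\xi|\le|Ju||\xi|$ and
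\[
|\tr(JA_1J'A_2)|\le|\xi^\top A_1\xi'||\xi'^\top A_2\xi|+|\xi|^2+|\xi'|^2+p .
\]
Finally, $|\E\xi F_i|=\sup_{|u|=1}\E(u^\top\xi)F_i\le\Lambda\|F_i\|_2$ for each coordinate $F_i$.
\end{proof}

\subsection{Localization and Standardization}\label{app:loc}

Once a path leaves $K$, let it draw all further scores at the last point that it visited before leaving. This changes the output law by at most $\pi$ in $\dTV$ and $\sqrt{2\pi}$ in $\dH$. We work with these localized paths, and take $M<\infty$ unless stated otherwise.

Put $\xi_m^{(b)}=H^{-1/2}s_m^{(b)}$, and let $\Sigma_m^{(b)}$ be its conditional covariance, so that $\Sigma_1^{(b)}=I_p$. Define
\[
a_m=\frac{\gamma_m}{\sqrt{w_\infty}},\qquad\alpha_m=\frac{\gamma_m^2}{Bw_M},\qquad\rho=\frac{r_M}{w_\infty},\qquad q_m=n\gamma_m,\qquad N=Bn\tau=B\min(M,n).
\]
Comparison with integrals gives
\begin{equation}\label{eq:weights}
a_m^2\asymp q_m\gamma_m,\quad \frac{r_{m-1}}{w_\infty}\asymp\frac{r_m}{w_\infty}\asymp q_m,\quad\alpha_m\asymp\frac{q_m^2}N,\quad\sum_{m\le M}q_m^{3/2}\lesssim n\tau,\quad 1-\rho\le\tau .
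\end{equation}
Also $\sum_{m,b}\alpha_m=1$ and $\sum_{m,b}\alpha_m^2\lesssim1/N$. Set
\[
S_j=\sum_{m\le M}a_m\xi_m^{(j)},\qquad V=\sum_{m,b}\alpha_m\xi_m^{(b)}\xi_m^{(b)\top},\qquad Y_j=w_\infty^{-1/2}H^{1/2}(\theta_\out^{(j)}-\theta_{n,0}).
\]
Given the paths, the $Y_j$ are independent $\N(V^{-1}S_j,\rho V^{-1})$ vectors if $V\succ0$, and they are zero otherwise. Let $P$ be the law of $Y=(Y_1,\dots,Y_k)$. Since $|nw_\infty-1|\le1/n$, \eqref{eq:gauss} shows that the change of scaling from $\sqrt n$ to $w_\infty^{-1/2}$ alters distances to $\Phi$ by at most $C\sqrt{kp}/n$. It therefore suffices to prove Theorems~\ref{thm:upper} and~\ref{thm:lower} for $P$, with $\pi=0$.

We drop the path index when it plays no role. Assumption~\ref{as:reg}(iii) and \eqref{eq:burk} give $\bigl\|\|\Sigma_m-\Sigma_l\|_\op\bigr\|_4\lesssim\sqrt{p\gamma_l}$ for $l\le m$. Define the running average
\[
\bar\Sigma_m=\frac{nI_p+\sum_{l=1}^m\Sigma_l}{n+m},\qquad\text{so that}\qquad\bar\Sigma_m-\bar\Sigma_{m-1}=\gamma_m(\Sigma_m-\bar\Sigma_{m-1}).
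\]
Since $n\sqrt{\gamma_1}+\sum_{l<m}\sqrt{\gamma_l}\lesssim\sqrt{n+m}$, we obtain
\begin{equation}\label{eq:drift}
\bigl\|\|\Sigma_m-I_p\|_\op\bigr\|_4\lesssim\sqrt{p/n},\qquad\bigl\|\|\Sigma_m-\bar\Sigma_{m-1}\|_\op\bigr\|_4\lesssim\sqrt{p\gamma_m}.
\end{equation}

Order the pairs $(m,b)$ lexicographically, so that every path takes step $m$ before any takes step $m+1$. Let $\mathcal F_i$ be generated by the first $i$ scores. With sums over these $i$ pairs, put
\[
\mathcal M_i=\sum\alpha_m(\xi_m^{(b)}\xi_m^{(b)\top}-\Sigma_m^{(b)}),\qquad\mathcal A_i=\sum\alpha_m(\Sigma_m^{(b)}-I_p),\qquad V_i=I_p+\mathcal M_i+\mathcal A_i .
\]
Then $\mathcal M_i$ is a martingale, $V_0=I_p$ and $V_{BM}=V$.

\begin{lemma}[The calibration matrix]\label{lem:V}
If $N\ge p$, then for every $i$,
\[
\bigl\|\max_l\|\mathcal A_l\|_\op\bigr\|_4\lesssim\sqrt{\frac pn},\qquad\|\mathcal M_i\|_4+\|\tr\mathcal M_i\|_4\lesssim\frac p{\sqrt N},\qquad\E\tr\mathcal M_i^4\lesssim\frac{p^3}{N^2}.
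\]
In addition, $\E\|\mathcal M_{BM}\|_F^2\ge p(p-1)/(\Lambda^2BM)$.
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:drift}, and the second from \eqref{eq:burk} and Lemma~\ref{lem:mom}. For symmetric $A$ and $U$, expansion and Cauchy--Schwarz give
\[
\tr(A+U)^4\le\tr A^4+4\tr A^3U+8\tr A^2U^2+3\tr U^4 .
\]
Take $A=\mathcal M_{i-1}$ and let $U$ be the next increment, with weight $\alpha$. Conditionally on $\mathcal F_{i-1}$, we have $\E U=0$, $\|\E U^2\|_\op\lesssim\alpha^2p$ and $\E\tr U^4\lesssim\alpha^4p^4$. Summing gives $\E\tr\mathcal M_i^4\lesssim p^3/N^2+p^4/N^3\lesssim p^3/N^2$. For the last claim, conditionally on the past,
\[
\E\|\xi\xi^\top-\Sigma\|_F^2=\E|\xi|^4-\tr\Sigma^2\ge(\tr\Sigma)^2-\tr\Sigma^2\ge\Lambda^{-2}p(p-1),
\]
while $\sum_{m,b}\alpha_m^2\ge1/(BM)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Put $\varepsilon_N=(\sqrt k\,p^{3/2}+kp)/N$. Since $k\le B$, we have $\varepsilon_N\le\varepsilon+2\eta^2$. We may assume that $\varepsilon+\eta$ is below a small constant, as otherwise the bound is trivial. In particular, for a small $c_0\in(0,1/4]$ fixed below,
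\begin{equation}\label{eq:small}
N\ge p,\qquad\alpha_m(\sqrt k\,p^{3/2}+kp)\le1,\qquad\gamma_mp^2\le c_0 .
\end{equation}

\paragraph{The interpolation.}
Let $t_m=\sum_{m<l\le M}a_l^2$. If path $j\le k$ has taken $m$ steps at stage $i$, set
\[
S_{i,j}=\sum_{l\le m}a_l\xi_l^{(j)},\qquad G_{i,j}=\rho V_i+t_m\bar\Sigma_m^{(j)} .
\]
Define the random probability measure
\[
\nu_i=\bigotimes_{j=1}^k\N\bigl(V_i^{-1}S_{i,j},\,V_i^{-1}G_{i,j}V_i^{-1}\bigr),
\]
and let $\nu_i$ be the point mass at zero if $V_i$ is singular. Then $\nu_0=\Phi$ and $\E\nu_{BM}=P$.

Suppose that stage $i$ reveals $\xi=\xi_m^{(b)}$. Abbreviate $a=a_m$, $\alpha=\alpha_m$, $q=q_m$ and $\Sigma=\Sigma_m^{(b)}$. The following quantities are $\mathcal F_{i-1}$-measurable:
\begin{gather*}
h=\gamma_m\one_{b\le k},\qquad\sigma^2=\frac1q\sum_{j\le k}|S_{i-1,j}|^2,\qquad\delta_1=\|\Sigma-I_p\|_\op,\qquad\delta_2=\|\Sigma-\bar\Sigma^{(b)}_{m-1}\|_\op,\\
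\omega=\alpha^2(\sqrt k\,p^{3/2}+kp),\qquad g=\alpha\sqrt p\,(1+\sigma),\\
\beta_i=\omega+g^2+\alpha\delta_1(\sigma+\sqrt{kp})+h\sqrt p\,\delta_2+h^{3/2}p+\sqrt h\,(g+\alpha\sqrt k\,p).
\end{gather*}

\begin{lemma}[One step]\label{lem:step}
On $\{\|V_{i-1}-I_p\|_\op\le1/2\}$ we have $\dH\{\E(\nu_i\mid\mathcal F_{i-1}),\nu_{i-1}\}\lesssim\beta_i$.
\end{lemma}

\begin{proof}
All expectations in this proof are conditional on $\mathcal F_{i-1}$. We write $V,S_j,G_j$ for the values at stage $i-1$, and we may assume $\beta=\beta_i\le1$. The notation and bounds of Lemma~\ref{lem:mom}, and the inequalities \eqref{eq:small}, are used throughout.

\emph{Step 1: change of variables.}
Every path has taken $m-1$ or $m$ steps, so by \eqref{eq:weights} all eigenvalues of all $G_j$ are of order $q$. Also $\rho\lesssim q$. The update is
\[
V_i=V+\alpha J,\qquad S_{i,j}=S_j+\one_{j=b}\,a\xi,\qquad G_{i,j}=G_j+\rho\alpha J+\one_{j=b}\,\Omega,
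\]
where $\Omega=-a^2\Sigma+(a^2+t_m\gamma_m)(\Sigma-\bar\Sigma_{m-1}^{(b)})$ is $\mathcal F_{i-1}$-measurable. For $b\le k$,
\begin{equation}\label{eq:Omega}
a^2\lesssim qh,\qquad\|\Omega\|_\op\lesssim qh,\qquad\|\Omega+a^2\Sigma\|_\op\lesssim qh\delta_2 .
\end{equation}
Put $\Gamma=\alpha JV^{-1}$ and $\mathcal E_0=\{\sqrt k\,\alpha\zeta\le c_0\}$. On $\mathcal E_0$ we have $\|\Gamma\|_*\le2\alpha\zeta\le1/2$, and $R=VV_i^{-1}=(I_p+\Gamma)^{-1}$ satisfies $\|R\|_\op\le2$ and
\begin{equation}\label{eq:R}
R=I_p-R\Gamma=I_p-\Gamma+R\Gamma^2=I_p-\Gamma+\Gamma^2-R\Gamma^3 .
\end{equation}
The map $y_j\mapsto G_j^{-1/2}(Vy_j-S_j)$ sends $\nu_{i-1}$ to $\Phi$. On $\mathcal E_0$ it sends $\nu_i$ to $\N(\mu,I_{kp}+\Delta)$, where $\mu=\mu^{(0)}+\mu^{(1)}$, the matrix $\Delta$ is block diagonal, and
\[
\mu_j^{(0)}=\one_{j=b}\,aG_j^{-1/2}\xi,\qquad\mu_j^{(1)}=-G_j^{-1/2}R\Gamma S_{i,j},\qquad\Delta_j=G_j^{-1/2}(RG_{i,j}R^\top-G_j)G_j^{-1/2}.
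\]
By Minkowski's inequality,
\begin{equation}\label{eq:mu1}
\|\mu^{(1)}\one_{\mathcal E_0}\|_4\lesssim\alpha\sqrt p\,\sigma+\sqrt h\,\alpha p^{3/2}\lesssim g .
\end{equation}
Expanding by \eqref{eq:R} gives $\Delta=\Delta^{(0)}+\Delta^{(1)}+\Delta^{(2)}+\Delta^{(3)}$, with the following blocks. Here the $A_l$ denote $\mathcal F_{i-1}$-measurable matrices with $\|A_l\|_\op\lesssim1$.
\begin{itemize}
\item $\Delta_j^{(0)}=\one_{j=b}\,G_j^{-1/2}\Omega G_j^{-1/2}$, which has operator norm at most $Ch$.
\item $\Delta_j^{(1)}=G_j^{-1/2}(\rho\alpha J-\Gamma G_j-G_j\Gamma^\top)G_j^{-1/2}$ is a sum of three terms $\alpha A_1JA_2$.
\item $\Delta_j^{(2)}$ is a sum of five terms $\alpha^2A_1JA_2JA_3$.
\item On $\mathcal E_0$, the remainder satisfies $\|\Delta_j^{(3)}\|_*\lesssim\alpha^3\zeta^3+\one_{j=b}\,h\alpha\zeta$.
\end{itemize}
In particular $\|\Delta\|_F\lesssim\sqrt k\,\alpha\zeta+h\sqrt p$ on $\mathcal E_0$. Fix $c_0$ so that $\|\Delta\|_F\le1/4$ there.

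\emph{Step 2: truncation.}
Let $\mathcal E=\mathcal E_0\cap\{|\mu^{(0)}|\le1/8,\ |\mu^{(1)}|\le1/8\}$. Markov's inequality gives
\[
\Prob(\mathcal E^c)\lesssim(\sqrt k\,\alpha p)^8+(hp)^4+g^4\lesssim\beta^2,
\]
because $(\sqrt k\,\alpha p)^4=(\alpha^2kp)(\alpha^2kp^3)\le\omega$ and $(hp)^2\le h^{3/2}p$. Replacing $\nu_i$ by $\nu_{i-1}$ on $\mathcal E^c$ therefore costs $O(\beta)$ in Hellinger distance. It remains to apply Lemma~\ref{lem:mix} to $(\mu\one_{\mathcal E},\Delta\one_{\mathcal E})$. We will use that any random vector or matrix $Q$ with $\|Q\|_2\lesssim1$ satisfies $\|Q\one_{\mathcal E^c}\|_1\lesssim\beta$.

\emph{Step 3: the mean.}
Let $Q$ have blocks $Q_j=G_j^{-1/2}\{(\Gamma^2-\Gamma)S_j+\one_{j=b}\,a(I_p-\Gamma)\xi\}$. Then $\|Q\|_2\lesssim g+\sqrt{hp}\lesssim1$. Since $\E\xi=0$ and $\E J=\Sigma-I_p$,
\[
|\E Q|\lesssim\alpha^2p\sigma+\alpha\delta_1\sigma+\sqrt h\,\alpha p\lesssim\beta .
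\]
By \eqref{eq:R}, $\mu_j-Q_j=G_j^{-1/2}R(\one_{j=b}\,a\Gamma^2\xi-\Gamma^3S_j)$, and hence
\[
\|(\mu-Q)\one_{\mathcal E}\|_1\lesssim\alpha p^{3/2}(\sqrt h\,\alpha p+\alpha^2p\sigma)\lesssim\beta .
\]
Thus $|\E\mu\one_{\mathcal E}|\lesssim\beta$.

\emph{Step 4: the second moment.}
Now let $Q=\mu^{(0)}\mu^{(0)\top}+\Delta^{(0)}+\Delta^{(1)}+\Delta^{(2)}$, so that $\|Q\|_2\lesssim hp+\sqrt k\,\alpha p\lesssim1$. We apply \eqref{eq:Omega} to the first two terms together. For the other two, we bound the Frobenius norm of the expectation by $\sqrt{kp}$ times its operator norm. This gives
\[
\|\E Q\|_F\lesssim h\sqrt p\,\delta_2+\sqrt{kp}\,(\alpha\delta_1+\alpha^2p)\lesssim\beta .
\]
By \eqref{eq:mu1} and the last claim of Lemma~\ref{lem:mom}, the remaining terms satisfy
\[
\|\Delta^{(3)}\one_{\mathcal E}\|_1\lesssim\sqrt k\,\alpha^3p^3+h\alpha p,\qquad\|\E\mu^{(0)}\mu^{(1)\top}\one_{\mathcal E}\|_F\lesssim\sqrt h\,g,\qquad\E|\mu^{(1)}|^2\one_{\mathcal E}\lesssim g^2 .
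\]
Thus $\|\E(\Delta+\mu\mu^\top)\one_{\mathcal E}\|_F\lesssim\beta$.

\emph{Step 5: the remainder.}
Let $x,y$ be as in Lemma~\ref{lem:mix}, for the truncated pair. Independence of the two copies and \eqref{eq:mu1} give
\[
\|x\|_3\lesssim h\sqrt p+\sqrt h\,g+g^2\lesssim h\sqrt p+g^2 .
\]
Next, $\|\tr(\Delta^{(1)}\Delta^{(1)\prime})\|_2\lesssim k\alpha^2p$. For all other products in $y$ we use $|\tr(A_1A_2)|\le\|A_1\|_\op\|A_2\|_*$ in each block. On $\mathcal E\cap\mathcal E'$ their total is at most
$C\{h^2p+h\alpha(\zeta+\zeta')+k\alpha^3\zeta\zeta'(\zeta+\zeta')\}$. Therefore
\[
\|y\|_2\lesssim k\alpha^2p+h^2p+h\alpha p+k\alpha^3p^3\lesssim\omega+h^2p .
\]
As $g\le1$ and $\sqrt\omega\le\alpha\sqrt{2k}\,p^{3/4}$, it follows that
\[
\|x\|_3^{3/2}+\|x\|_3^{1/2}\|y\|_2^{1/2}+\|y\|_2\lesssim h^{3/2}p+g^2+\omega+\sqrt h\,\alpha\sqrt k\,p\le\beta .
\]
Lemma~\ref{lem:mix} completes the proof.
\end{proof}

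\paragraph{Summation.}
By \eqref{eq:burk}, $\|\sigma\|_4\lesssim\sqrt{kp\tau/q}$. Using \eqref{eq:weights} and \eqref{eq:drift}, and summing over all pairs $(m,b)$, we obtain
\begin{align*}
\sum(\omega+\|g^2\|_2)&\lesssim\varepsilon_N+kp^2\tau/N\le\varepsilon_N+p^2/n,\\
\sum\alpha\|\delta_1(\sigma+\sqrt{kp})\|_2&\lesssim\frac{\sqrt k\,p}{\sqrt n}\sum\frac{q^{3/2}}N\lesssim\frac{\sqrt k\,p}{\sqrt n},\\
\sum(h\sqrt p\,\|\delta_2\|_2+h^{3/2}p)&\lesssim kp\sum_{m\le M}\gamma_m^{3/2}\lesssim\frac{k\tau p}{\sqrt n},\\
\sum\sqrt h\,(\|g\|_2+\alpha\sqrt k\,p)&\lesssim\frac{\sqrt k\,p}{\sqrt n}\sum\alpha=\frac{\sqrt k\,p}{\sqrt n}.
\end{align*}
Hence $\sum_i\|\beta_i\|_2\lesssim\varepsilon+\eta$.

Let $T$ be the first stage with $\|V_i-I_p\|_\op>1/2$, and put $P_i=\E\nu_{i\wedge T}$. Joint convexity of $\dH^2$ and Lemma~\ref{lem:step} give $\dH(P_i,P_{i-1})\lesssim\|\beta_i\|_2$. Lemma~\ref{lem:V} and Doob's inequality for the submartingale $\tr\mathcal M_i^4$ give
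\begin{equation}\label{eq:stop}
\dTV(P_{BM},P)\le\Prob(T\le BM)\lesssim p^3/N^2+p/n\lesssim(\varepsilon+\eta)^2 .
\end{equation}
Since $P_0=\Phi$, the triangle inequality proves the theorem for finite $M$.

\paragraph{Infinite depth.}
As $M\to\infty$, the variables $S_j$ and $V$ converge almost surely, and $\rho\to0$. By \eqref{eq:stop} and Fatou's lemma, the limit of $V$ is singular with probability $O(\eta^2)$. Set the finite-depth outputs to zero on that event, which costs $O(\eta)$ in $\dH$. The modified outputs converge in law to the infinite-depth output. Lower semicontinuity of $\dH$ finishes the proof.\qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The claim is trivial for $M=\infty$. If $BM<p$, then $V$ is singular and $\dTV(P,\Phi)=1$. So let $p\le BM<\infty$, and put $\bar\varepsilon=\min(1,\varepsilon)$ and $\eta_0=\sqrt k\,p/\sqrt n$. It suffices to find $c_1>0$ such that
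\[
\eta_0\le c_1\bar\varepsilon\quad\Longrightarrow\quad\dTV(P,\Phi)\gtrsim\bar\varepsilon .
\]
The constant $c_1$ is chosen last.

\paragraph{Reductions.}
Let $c_2\le1/2$ be a small constant, fixed in Case~2 below. If $\varepsilon>c_2$, replace $k$ by the smallest positive integer for which $\varepsilon>c_2$. This does not increase $\dTV(P,\Phi)$ or $\eta_0$, and it changes $\bar\varepsilon$ by a bounded factor. Since $\varepsilon$ at most doubles when $k$ increases by one, we may assume that $k=1$ or $\varepsilon\le2c_2$. In both cases $kp/(BM)\le\bar\varepsilon$.

Next, $BM\le2kp^{3/2}/\varepsilon$, so
\begin{equation}\label{eq:short}
k\tau\le\frac{BM}n\le\frac{2\eta_0^2}{\sqrt p\,\varepsilon}\le\frac{2c_1\eta_0}{\sqrt p}.
\end{equation}
Thus $N=BM\le2c_1^2n$, $\rho\ge1/2$ and $\eta\le2\eta_0$. The upper bound already proved gives
\begin{equation}\label{eq:Hup}
\dH(P,\Phi)\lesssim\bar\varepsilon .
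\end{equation}

Let $v_1,\dots,v_p$ be the eigenvalues of $V$, and put $\Xi=\sum_l\min\{(v_l-1)^2,1\}$. By Lemma~\ref{lem:V}, $\|\mathcal A_{BM}\|_4\lesssim p/\sqrt n\lesssim c_1p/\sqrt N$. For small $c_1$ and $p\ge2$, the same lemma gives
\[
\|V-I_p\|_2\asymp\|V-I_p\|_4\asymp p/\sqrt N,\qquad\E\tr(V-I_p)^4\lesssim p^3/N^2\le p^2/N .
\]
For every $L\ge1$ we have $\|V-I_p\|_F^2\le L\,\Xi+L^{-1}\tr(V-I_p)^4$. Apply the Paley--Zygmund inequality to the left side and Markov's inequality to the last term, and take $L$ to be a large constant. This yields $c_3>0$ such that
\begin{equation}\label{eq:event}
\Prob(\mathcal H)\ge c_3,\qquad\mathcal H=\{\Xi\ge c_3p^2/N\}.
\end{equation}
Write $\mathcal F=\mathcal F_{BM}$.

\paragraph{Case 1: $k\le p$.}
Here $\varepsilon\le2\sqrt k\,p^{3/2}/N$. For $0<\lambda\le1$ let
\[
F_\lambda(y)=(1+\lambda)^{kp/2}e^{-\lambda|y|^2/2},\qquad\text{so that}\qquad\int F_\lambda\,d\Phi=1 .
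\]
For $0<\ell\le1$, the function $v\mapsto\log(1+\ell/v)$ is convex on $(0,\infty)$, with second derivative at least $\ell/12$ on $(0,2]$. Hence
\[
\log(1+\ell/v)\ge\log(1+\ell)-\frac{\ell}{1+\ell}(v-1)+\frac\ell{24}\min\{(v-1)^2,1\}.
\]
A nonzero mean only lowers the Gaussian expectation of $F_\lambda$. Taking $\ell=\lambda\rho$, we find on $\{V\succ0\}$ that
\begin{equation}\label{eq:laplace}
\E\{F_\lambda(Y)\mid\mathcal F\}\le\prod_{l=1}^p\Bigl(\frac{1+\lambda}{1+\lambda\rho/v_l}\Bigr)^{k/2}\le\exp\Bigl(U_\lambda-\frac{k\lambda\Xi}{96}\Bigr),
\end{equation}
where
\[
U_\lambda=\frac{k\lambda\rho}{2(1+\lambda\rho)}\tr(V-I_p)+\frac{kp\lambda\tau}2 .
\]
Choose $\lambda=\delta/\sqrt{kp}$ with $0<\delta\le1/4$. The implied constants below do not depend on $\delta$. By \eqref{eq:short}, $kp\lambda\tau\le\eta_0$. By Lemma~\ref{lem:V},
\[
|k\lambda\,\E\tr(V-I_p)|\lesssim\eta_0,\qquad\|k\lambda\tr(V-I_p)\|_4\lesssim\delta(\sqrt{kp/N}+\eta_0)\lesssim\delta\sqrt{\bar\varepsilon}.
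\]
Let $\mathcal G_0=\{k\lambda|\tr(V-I_p)|\le1\}$ and $\mathcal G=\mathcal G_0\cap\{V\succ0\}$. Then $\Prob(\mathcal G_0^c)\lesssim\delta^4\bar\varepsilon^2$, and on $\mathcal G_0$ we have $|U_\lambda|\le1$ and $|U_{4\lambda}|\le4$. Since $F_\lambda^4\lesssim F_{4\lambda}$, \eqref{eq:laplace} verifies the moment condition of Lemma~\ref{lem:test}.

The inequality $e^u\one_{|u|\le1}\le1+u+u^2$ gives $\E e^{U_\lambda}\one_{\mathcal G_0}\le1+C\eta_0+C\delta^2\bar\varepsilon$. On $\mathcal H$ we have $k\lambda\Xi\gtrsim\delta\bar\varepsilon$. Therefore
\[
\E F_\lambda(Y)\one_{\mathcal G}\le1+C\eta_0+C\delta^2\bar\varepsilon-C^{-1}\delta\bar\varepsilon\,\Prob(\mathcal H\cap\mathcal G_0).
\]
If $\delta$ is small and $c_1\le\delta^2$, then \eqref{eq:event} gives $1-\E F_\lambda(Y)\one_{\mathcal G}\gtrsim\delta\bar\varepsilon$. The probability that $V$ is singular is at most $P(\{0\})$, which is bounded by both $\dTV(P,\Phi)$ and $\dH(P,\Phi)^2$. Lemma~\ref{lem:test} and \eqref{eq:Hup} now yield
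\[
\delta^2\bar\varepsilon^2\lesssim\{\dTV(P,\Phi)+\delta^4\bar\varepsilon^2\}\,\bar\varepsilon .
\]
Fixing $\delta$ small enough proves $\dTV(P,\Phi)\gtrsim\bar\varepsilon$.

\paragraph{Case 2: $k>p$.}
Now $k\ge3$, $\varepsilon\le2c_2$ and $\varepsilon/2\le kp/N\le\varepsilon$. Consequently $kp\tau\le pN/n\le2\eta_0^2/\varepsilon\le\varepsilon$. By \eqref{eq:burk}, $W=\sum_{j\le k}|S_j|^2$ satisfies $\|W\|_2\lesssim kp\tau\le\varepsilon$. Markov's inequality then gives
\[
\Prob(\mathcal G^c)\lesssim\varepsilon^2,\qquad\mathcal G=\{\|V-I_p\|_F^2\le p/(4k),\ W\le1\}.
\]
With $l=\lfloor k/2\rfloor$, define
\[
Q_1=\sum_{j\le l}(Y_jY_j^\top-I_p),\qquad Q_2=\sum_{l<j\le2l}(Y_jY_j^\top-I_p),\qquad F(Y)=\frac{\tr(Q_1Q_2)}{kp}.
\]
Then $\int F\,d\Phi=0$. On $\mathcal G$, the matrices $Q_1,Q_2$ are independent given $\mathcal F$. Their conditional means $\bar Q_1,\bar Q_2$ satisfy
\[
\|\bar Q_r-l(V^{-1}-I_p)\|_F\lesssim W+k\tau\sqrt p\le W+\varepsilon,\qquad\|\bar Q_r\|_F^2\lesssim kp .
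\]
Hence $\tr(\bar Q_1\bar Q_2)\ge C^{-1}k^2\Xi-C(W+\varepsilon)^2$ on $\mathcal G$. For small $c_2$, \eqref{eq:event} gives
\[
\E F(Y)\one_{\mathcal G}\ge C^{-1}\frac{kp}N\,\Prob(\mathcal H\cap\mathcal G)-C\varepsilon^2\gtrsim\varepsilon .
\]

It remains to check the fourth moment. On $\mathcal G$, each $Y_j$ is conditionally Gaussian, with mean of norm at most $2$ and covariance at most $2I_p$. Thus $\operatorname{Var}\{\tr(AQ_r)\mid\mathcal F\}\lesssim k\|A\|_F^2$ for every fixed matrix $A$. In particular $\E(\|Q_1\|_F^2\mid\mathcal F)\lesssim kp^2$. Integrating first over $Q_2$ and then over $Q_1$ gives
\[
\E[\{\tr(Q_1Q_2)\}^2\mid\mathcal F]\lesssim k\,\E(\|Q_1\|_F^2\mid\mathcal F)+k\|\bar Q_2\|_F^2+\{\tr(\bar Q_1\bar Q_2)\}^2\lesssim k^2p^2 .
\]
A polynomial of degree at most four in Gaussian variables has $L^4$ norm at most $9$ times its $L^2$ norm \citep[Chapter~5]{janson}. So $\E F(Y)^4\one_{\mathcal G}\lesssim1$, and the same calculation applies under $\Phi$. Lemma~\ref{lem:test} and \eqref{eq:Hup} give $\varepsilon^2\lesssim\{\dTV(P,\Phi)+\varepsilon^2\}\varepsilon$. Taking $c_2$ small completes the proof.\qed

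\subsection{Proofs of Theorem \ref{thm:ext} and Corollary \ref{cor:fixed}}\label{app:ext}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
The estimates in Appendix~\ref{app:upper} use only upper bounds on the calibration weights, so they remain valid when a path receives weight zero. For (b), run the interpolation with $k=1$ and $B+1$ paths, giving the output path calibration weight zero and the other paths weights $\alpha_m$. Its endpoint is the required law, and the bounds on all sums are unchanged.

For (a), run it with one path of calibration weight zero, so that $V_i=I_p$ throughout. It shows that $S_1+\sqrt\rho\,Z$ is within Hellinger distance $Cp/\sqrt n$ of $\Phi$, where $Z\sim\Phi$ is independent of the path. Now put $V=H^{-1/2}\widehat IH^{-1/2}$. We may assume $\|V-I_p\|_F\le1/2$. The standardized output is $V^{-1}(S_1+\sqrt\rho\,V^{1/2}Z)$. By \eqref{eq:gauss}, replacing $V^{1/2}Z$ by $Z$ costs at most $C\|V-I_p\|_F$. The resulting law is within $Cp/\sqrt n$ of $\N(0,V^{-2})$, which in turn is within $C\|V-I_p\|_F$ of $\Phi$.
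\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Let $K$ be the given neighborhood. With probability tending to one, $K$ contains a ball of fixed radius around $\theta_{n,0}$, and Assumption~\ref{as:reg} holds with a fixed $\Lambda$. Azuma's inequality, applied to the coordinates of the stopped paths, gives $\pi\le C'Be^{-n/C'}$ for a constant $C'$ depending on the model. By \eqref{eq:gauss} and Lipschitz continuity, the distance between $\N_p(0,H^{-1})$ and $\N_p\{0,I(\theta^*)^{-1}\}$ is $O_p(n^{-1/2})$. The claims follow from Theorems~\ref{thm:upper}--\ref{thm:ext} with $k=1$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:vmf}}\label{app:vmf}

All constants in this subsection are universal. The score is $s=X-\E_cX$, so $|s|\le2$ and $0\prec I(c)\preceq I_p$. Write $|u|_c^2=u^\top I(c)u$.

\paragraph{Moment comparison.}
We first show that, under the parameter $c$,
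\begin{equation}\label{eq:equiv}
\|u^\top s\|_{16}\le C|u|_c\qquad\text{for all }p\ge2\text{ and }c,u\in\R^p .
\end{equation}
For $p\ge4$, project $X$ onto a plane containing $c$ and $u$. The projection has density proportional to $e^{c^\top z}(1-|z|^2)^{(p-4)/2}$ on the unit disc, which is log-concave. Thus $u^\top s$ is log-concave. The $L^{16}$ norm of a log-concave random variable is at most a universal multiple of its $L^2$ norm \citep{borell}, which gives \eqref{eq:equiv}.

For $p\in\{2,3\}$, write $c=\kappa\mu$ and $X=t\mu+\sqrt{1-t^2}\,U$. Here $U$ is uniform on the unit sphere of $\mu^\perp$ and is independent of $t$. The variable $\kappa(1-t)$ has density proportional to $e^{-z}\{z(2-z/\kappa)\}^{(p-3)/2}$ on $(0,2\kappa)$. As $\kappa\to\infty$, all its moments converge to those of a gamma law with shape $(p-1)/2$. The ratios
\[
\frac{\|t-\E t\|_{16}}{\|t-\E t\|_2}\qquad\text{and}\qquad\frac{\|1-t^2\|_8}{\|1-t^2\|_1}
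\]
are therefore continuous in $\kappa\in[0,\infty)$ and have finite limits, so they are bounded. Also $\|u^\top U\|_{16}\le\sqrt2\,\|u^\top U\|_2$. The two terms of $u^\top s=(u^\top\mu)(t-\E t)+\sqrt{1-t^2}\,u^\top U$ are uncorrelated, and \eqref{eq:equiv} follows.

\paragraph{Part (a).}
Differentiation in the exponential family gives
\begin{equation}\label{eq:third}
\frac d{dt}\,|u|^2_{c+tv}\Big|_{t=0}=\E_c(u^\top s)^2(v^\top s).
\end{equation}
The right side is at most $2|v||u|_c^2$ in absolute value. Hence
\[
e^{-2|c-c'|}I(c')\preceq I(c)\preceq e^{2|c-c'|}I(c').
\]
Take $K=\{c:|c-c_{n,0}|\le1\}$. Condition (i) is immediate, and the last display with \eqref{eq:equiv} gives (ii) and (iv). It also gives (iii), since $H\preceq I_p$ implies $|c-c'|\le|H^{-1/2}(c-c')|$.

A martingale in a Hilbert space that starts at zero, and whose increments satisfy $\sum_l\|d_l\|_\infty^2\le L$, reaches norm $1$ with probability at most $2e^{-1/(2L)}$ \citep[Theorem~3.5]{pinelis}. Here $L=4/n$, so $\pi\le2Be^{-n/8}$.

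\paragraph{Part (b).}
It remains to replace $I(c_{n,0})$ by $I(c^*)$. We use the standard passage from moment comparison to self-concordance and then to localization of the MLE \citep{be,ob}. By \eqref{eq:equiv}, the right side of \eqref{eq:third} is at most $C|u|_c^2|v|_c$ in absolute value. Taking $u=v$ shows that $t\mapsto1/|v|_{c^*+tv}$ is $C$-Lipschitz. So there is a universal $r_0>0$ such that $|v|_{c^*+tv}\le2|v|_{c^*}$ for $0\le t\le1$ whenever $|v|_{c^*}\le r_0$. Integrating \eqref{eq:third} gives, for such $v$,
\begin{equation}\label{eq:sc}
e^{-C|v|_{c^*}}I(c^*)\preceq I(c^*+v)\preceq e^{C|v|_{c^*}}I(c^*).
\end{equation}
Let $D=|I(c^*)^{-1/2}(\overline X_n-\E_{c^*}X)|$, so that $\E D^2=p/n$. After decreasing $r_0$ if necessary, the log-likelihood $\ell_n$ satisfies
\[
n^{-1}\{\ell_n(c^*+v)-\ell_n(c^*)\}\le D|v|_{c^*}-|v|_{c^*}^2/4,\qquad|v|_{c^*}\le r_0 .
\]
By concavity, on $\{4D<r_0\}$ the MLE exists and $|c_{n,0}-c^*|_{c^*}\le4D$. This event has probability tending to one. Then \eqref{eq:sc} gives
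\[
\|I(c^*)^{-1/2}I(c_{n,0})I(c^*)^{-1/2}-I_p\|_F=O_p(p/\sqrt n),
\]
uniformly in $c^*$. By \eqref{eq:gauss}, the corresponding $k$-fold Gaussian products are at distance $O_p(\sqrt k\,p/\sqrt n)=O_p(\eta)$. Part (b) now follows from part (a) and Theorems~\ref{thm:upper} and~\ref{thm:lower}.\qed

\end{document}
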